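# Occam's Razor on Unseen Data: Frozen Bits, Description Length and Shortest Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the canonical holdout of [ABC+22], in which a Boolean function is learned with one input bit frozen and is tested on the whole hypercube. Under the low-degree bias, the errors for the different choices of frozen bit add up to the total influence of the target. We ask whether *description length* can take the place of total influence. It is first shown that it can, for every code $\ell$: gradient descent on a suitable linear model has total error at most $\ell(f)/2+\varepsilon$ on all targets $f$. This is optimal up to a factor of two, and it extends to many frozen bits. The paper then turns to the rule that returns the shortest consistent description. For an arbitrary code, its total error can be exponential in $\ell(f)$. In every *universal* language, however, it is $O(L^2)$ on targets of Kolmogorov complexity $L$, whatever the dimension, and $\Omega(L^2/\log L)$ on some of them.

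## 1 Introduction

Abbe et al. [ABC+22] introduced the canonical holdout to study extrapolation on logical tasks such as pointer value retrieval (PVR) [ZRKB21]. A learner sees $f:\{\pm1\}^n\to\{\pm1\}$ only where $x_k=1$ and must predict it everywhere. Several of the networks in their experiments approximately copy the seen half onto the unseen half. The error of this low-degree rule is the influence $\mathrm{Inf}_k(f)$, the probability that flipping bit $k$ changes $f$.

In a PVR function, the same operation is applied to every window of the input, so copying ignores useful structure. The authors of [ABC+22] suggest that a minimum description length (MDL) bias could exploit this symmetry. We ask a question that makes no reference to symmetry:

*Does a short description suffice to recover a Boolean function from most of its halves, and does the shortest consistent description recover it?*

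Write $\Omega=\{\pm1\}^n$, let $\mathcal B_n$ be the set of functions $\Omega\to\{\pm1\}$, and let $\chi_S(x)=\prod_{i\in S}x_i$. Throughout, $X$ is uniform on $\Omega$ and $\log$ has base 2.

**Definition 1 (Holdout errors).** For $R\subseteq[n]$, let $\Omega_R=\{x:x_i=1\text{ for all }i\in R\}$. A learner receives $R$ and $f|_{\Omega_R}$ and returns $\tilde f_{-R}:\Omega\to\mathbb R$. For $R=\{k\}$ we write $\Omega_k$ and $\tilde f_{-k}$. The generalization error and the *total holdout error* are
$$\mathrm{gen}(f,g)=\tfrac12\,\mathbb E\,(f(X)-g(X))^2,\qquad \mathrm{Gen}(f)=\sum_{k=1}^n\mathrm{gen}(f,\tilde f_{-k}).$$

For Boolean $f,g$ we have $\mathrm{gen}(f,g)=2\,\mathbb P(f\ne g)$. The low-degree rule has $\mathrm{Gen}(f)=\sum_k\mathrm{Inf}_k(f)$ by [ABC+22, Lemma 1], and always predicting $0$ gives $n/2$.

**Definition 2 (Codes and languages).** A *code* is a map $\ell:\mathcal B_n\to[0,\infty]$ with $\sum_f2^{-\ell(f)}\le1$. A *language* $V$ is a partial computable map sending a binary program $p$ and an integer $n$ to a truth table in $\mathcal B_n$. Set $C_V(f)=\min\{|p|:V(p,n)=f\}$. A language $U$ is *universal* if for every language $V$ there is a constant $c_V$ with $C_U(f)\le C_V(f)+c_V$ for all $n$ and $f$. In that case $C=C_U$ is the plain Kolmogorov complexity given $n$.

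The *MDL learner* returns a function in $\mathcal B_n$ that agrees with the data and minimizes $\ell$. With $C$ in place of $\ell$, we call it the *shortest-program learner*. All statements hold for every way of breaking ties.

### 1.1 Contributions of this paper

1. For every code $\ell$, we give one linear model on which gradient descent (GD) achieves $\mathrm{Gen}(f)\le\ell(f)/2+\varepsilon$ for all $f$. The same bound holds for a learner that is stable under perturbations of the data. No learner can guarantee less than $\ell(f)/4$ for every code (Theorem 1).
2. When each bit is frozen independently with probability $\delta$, we show that every class $\mathcal F$ can be extrapolated with error arbitrarily close to $\frac12-\frac12(1-\delta)^{\log\dim\mathcal F}$, or less. The exponent is asymptotically optimal (Theorem 2).
3. The MDL learner can have total error of order $2^{\ell(f)}$ (Proposition 1). We prove that universality excludes this: the shortest-program learner has total error $O((C(f)+1)^2)$ (Theorem 3).
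4. We show that this quadratic bound is tight up to a logarithmic factor in every universal language (Theorem 4).

Thus the best learner extrapolates across almost all frozen bits when the target has $o(n)$ bits of description. For the shortest program, the corresponding threshold lies between the orders $\sqrt n$ and $\sqrt{n\log n}$.

### 1.2 The description length bias: illustration

Some averaging over $k$ is necessary, because the simple functions $1$ and $x_1$ agree on $\Omega_1$ and are opposite elsewhere. The usual proof of Occam's razor is of little help in controlling the average. It needs a wrong hypothesis to survive the data with exponentially small probability. Here $x_1$ survives with probability $1/n$ over the choice of $k$, so a union bound only handles about $\log n$ bits of description.

Consider now a PVR function with $p$ pointer bits and $2^p$ data bits. The pointer selects a cyclic window of $w$ data bits, and the label is their parity. Each data bit has influence $w/2^p$ [ABC+22, Appendix E], so the low-degree rule has total error at least $w$. When $w=2^{p-1}$, it does no better than the zero function on any data bit.

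Given $n$, this target is determined by $w$, so $C(f)\le\log w+O(1)$. Theorem 3 gives total error $O(\log^2 (2w))$ for the shortest program. Theorem 1, applied to the code $\ell=C+2\log(C+2)$, gives $O(\log(2w))$. Neither learner is told anything about pointers, windows or symmetries.

### 1.3 Related literature

**Generalization on the unseen.** The low-degree bias is proved for random features and certain linear networks in [ABLR24], which also experiments with a symmetry regularizer. Kalavasis, Zadik and Zampetakis [KZZ24] prove a transfer inequality on the hypercube when the difference between hypothesis and target has low degree and small influences. Aaronson, Lee and Li [ALL26] obtain an out-of-distribution Occam theorem for sparse hypotheses. It requires overlap on the features used by the target and the hypothesis, which fails when a relevant bit is frozen. Our bounds allow full degree and large influence on every bit.

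**Simplicity bias.** The matched-distribution form of Occam's razor is due to [BEHW87]. Ge et al. [GWTJ25] study distribution shift when the true model is the simplest one that fits the training distribution. Yang et al. [YLMS26] analyze how MDL fails out of domain when a shorter consistent rule exists. We allow such shortcuts and bound their total cost. We know of no earlier bound on the canonical holdout error in terms of description length alone. Averaging over the frozen bit is analogous to the leave-one-out analysis of [HLW94], where one point is hidden rather than half of the domain.

**Techniques.** Encoding the values $(f(x))_f$ as a unit vector and applying Nayak's entropy argument [Nay99] is the method of Kerenidis and de Wolf [KW04] for two-query locally decodable codes. Lemma 2 below is a one-sided version of their bound. The stable learner uses the variational description of fidelity from [Uhl76]. Describing an object by its position in an online greedy cover is a standard device in algorithmic statistics; see [VV04].

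## 2 Linear learners: description length in place of influence

A linear model is $x\mapsto\langle\theta,\phi(x)\rangle$ for a fixed feature map $\phi$. We take the matrix $K(x,y)=\langle\phi(x),\phi(y)\rangle$ to be positive definite, and every positive definite $K$ arises in this way. Let $E_R:\mathbb R^\Omega\to\mathbb R^{\Omega_R}$ be the restriction map. Started at $\theta=0$ with a small enough step size, GD on the square loss over $\Omega_R$ converges to the interpolant
$$\tilde f_{-R}=KE_R^\top(E_RKE_R^\top)^{-1}E_Rf. \tag{1}$$

### 2.1 One frozen bit

Let $f_k^\pm$ be the restrictions of $f$ to $x_k=\pm1$. We view them in $L^2(\{\pm1\}^{n-1})$ with the uniform probability measure.

**Theorem 1.** *Let $\ell$ be a code.*

*(a) For every $\varepsilon>0$ there is a feature map, independent of $f$ and $k$, for which GD satisfies*
$$\mathrm{Gen}(f)\le\tfrac12\ell(f)+\varepsilon\qquad\text{for all }f\in\mathcal B_n .$$

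*(b) There are linear operators $T_1,\dots,T_n$ of norm at most $1$ such that*
$$\sum_{k=1}^n\tfrac14\|f_k^--T_kf_k^+\|^2\le\tfrac12\ell(f)\qquad\text{for all }f\in\mathcal B_n. \tag{2}$$
*The left side is $\mathrm{Gen}(f)$ for the learner that keeps the seen half and predicts $T_kf_k^+$ on the other.*

*Conversely, for each $m\le n$ there is a code under which every learner has $\mathrm{Gen}(f)\ge m/4$ on some $f$ with $\ell(f)=m$.*

When every $T_k$ is the identity, the left side of (2) is the total influence. So a single change in how the halves of the cube are compared bounds the total influence of every function by its description length.

**Remark 1 (Finite samples).** Given $N$ independent uniform samples from $\Omega_k$, take a consistent $g$ that minimizes $\ell$ and apply the learner of (b) to $g$. By the usual Occam union bound, with probability at least $1-\beta$, the function $g$ errs on at most a fraction $\alpha=(\ell(f)\ln2+\ln(1/\beta))/N$ of $\Omega_k$. Since $\|T_k\|\le1$, this increases $\sqrt{\mathrm{gen}(f,\tilde f_{-k})}$ by at most $\sqrt{2\alpha}$.

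**Remark 2 (Computation).** These learners are not efficient, and in general they cannot be. Let $G:\{0,1\}^m\to\{0,1\}^{n}$ be a pseudorandom generator with $n=m^2$, and give length $m$ to the parities $\chi_{G(\sigma)}$. Their values on $\Omega_k$ can be computed without bit $k$ of $G(\sigma)$, while one correct value outside $\Omega_k$ reveals that bit. A polynomial-time learner with total error $o(n)$ would therefore predict a random bit of $G(\sigma)$ from the others.

### 2.2 Many frozen bits

Write $R\sim\delta$ when $R$ contains each coordinate independently with probability $\delta$. For $\mathcal F\subseteq\mathcal B_n$, let $\dim\mathcal F\le|\mathcal F|$ be the dimension of its real linear span.

**Theorem 2.** *Let $0<\delta\le1/2$ and $\varepsilon>0$. For every nonempty $\mathcal F\subseteq\mathcal B_n$ there is a feature map for which GD satisfies*
$$\mathbb E_{R\sim\delta}\,\mathrm{gen}(f,\tilde f_{-R})\le\tfrac12-\tfrac12(1-\delta)^{\log\dim\mathcal F}+\varepsilon\qquad\text{for all }f\in\mathcal F. \tag{3}$$
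*For every code $\ell$, there is also a feature map achieving the bound $\frac12\ell(f)\ln\frac1{1-\delta}+\varepsilon$ for all $f\in\mathcal B_n$.*

*Conversely, for $m\ge1$ and $n\ge m^22^m$, there is a class with $\dim\mathcal F=m2^m+1$ on which every learner has expected error at least $\frac12(1-e^{-m})(1-(1-\delta)^m)$ for some target.*

Apart from $\varepsilon$, the right side of (3) is the noise sensitivity at rate $\delta/2$ of a parity of degree $\log\dim\mathcal F$. It does not depend on $n$, although the seen fraction of the cube is about $2^{-\delta n}$.

The proof rests on a geometric inequality. Let $H(\rho)=-\mathrm{tr}(\rho\log\rho)$ denote von Neumann entropy.

**Lemma 1.** *Let $(v_x)_{x\in\Omega}$ be unit vectors in a Euclidean space, and let $\rho=\mathbb E\,v_Xv_X^\top$. Let $\Pi_R$ be the orthogonal projection onto $\mathrm{span}\{v_x:x\in\Omega_R\}$. For $0<\delta\le1/2$,*
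$$\mathbb E_{R\sim\delta}\,\mathrm{tr}(\Pi_R\,\rho)\ge(1-\delta)^{H(\rho)}.$$

If any two of the vectors are equal or orthogonal, they partition the cube, and $\mathrm{tr}(\Pi_R\rho)$ is the mass of the cells that meet $\Omega_R$. The lemma is then a shadow estimate of Kruskal–Katona type. In general, it bounds the error under each prior on targets, and a minimax argument removes the prior. The proofs are in Appendices A and B.

## 3 Shortest descriptions: the role of universality

### 3.1 Arbitrary codes

In the matched setting, the Occam bound is attained by choosing the shortest consistent hypothesis. In the canonical holdout, this choice can be exponentially worse than Theorem 1.

**Proposition 1.** *For every code, the MDL learner satisfies $\mathrm{Gen}(f)\le2^{\ell(f)}$. For every $m\ge1$, there are a code and a target with $\ell(f)=m+1$ and $\mathrm{Gen}(f)=2^m-1$.*

*Proof.* If the same $h$ is returned for $r$ values of $k$, it can differ from $f$ only where these $r$ coordinates all equal $-1$. Its total contribution to $\mathrm{Gen}(f)$ is therefore at most
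$$2r2^{-r}\le1. \tag{4}$$
At most $2^{\ell(f)}$ functions have length at most $\ell(f)$, which gives the upper bound.

For the example, let $n=2^m-1$. Give length $m$ to each function $x_k$, length $m+1$ to $f\equiv1$, and infinite length to the rest. On $\Omega_k$ the learner returns $x_k$, and $\mathrm{gen}(1,x_k)=1$. ∎

### 3.2 Universal languages

In this example, many short functions are consistent with the same target, so together they give a short description of it. The code fails to list that description. A universal language must contain all descriptions obtained by an effective procedure, and this leads to the following bound.

**Theorem 3.** *For every universal language there is a constant $c$ such that, for all $n$, all $f\in\mathcal B_n$ and all $j\ge0$, the shortest-program learner satisfies*
$$\sum_{k:\;C(\tilde f_{-k})=j}\mathrm{gen}(f,\tilde f_{-k})\le c\,(j+1). \tag{5}$$
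*In particular, $\mathrm{Gen}(f)\le c\,(C(f)+1)^2$.*

The proof, in Appendix C, uses the following consequence of Theorem 1.

**Lemma 2.** *Let $(g_a)$ be a family in $\mathcal B_n$ with at most $N$ indices, with repeated functions allowed. For each $k$, let $\mathcal M_k$ be a set of disjoint pairs of indices $\{a,b\}$ such that $g_a=g_b$ on $\Omega_k$. Then*
$$\sum_k\sum_{\{a,b\}\in\mathcal M_k}\mathrm{gen}(g_a,g_b)\le N\log N.$$

*Proof.* Apply Theorem 1(b) to the code that gives length $\log N$ to these functions. For $\{a,b\}\in\mathcal M_k$, the learner returns the same function $u$ for both targets when bit $k$ is frozen. We have $\mathrm{gen}(g_a,g_b)\le2\,\mathrm{gen}(g_a,u)+2\,\mathrm{gen}(g_b,u)$. The sum is thus at most $2\sum_a\mathrm{Gen}(g_a)\le N\log N$. ∎

The square in Theorem 3 comes from adding (5) over all lengths $j$. This loss is nearly unavoidable, because one target can have misleading explanations of many different lengths.

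**Theorem 4.** *For every universal language and every $\eta\in(0,1)$, there is a constant $c$ with the following property. For infinitely many $n$, there is an $f\in\mathcal B_n$ with $C(f)\le c\sqrt{n\log n}$ on which the shortest-program learner has*
$$\mathrm{gen}(f,\tilde f_{-k})\ge\tfrac14\qquad\text{for at least }(1-\eta)n\text{ values of }k.$$
*Along this sequence, $C(f)\to\infty$ and $\mathrm{Gen}(f)=\Omega\big(C(f)^2/\log C(f)\big)$.*

The targets are parities altered at a few points; see Appendix D. On the same targets, the learner of Theorem 1 with $\ell=C+2\log(C+2)$ has average error $O(\sqrt{\log n/n})$. The failure therefore belongs to the shortest-program rule, since the data contain enough information to extrapolate.

## 4 Conclusion

Description length controls the total error in the canonical holdout, with no assumption on degree, sparsity or symmetry. The dependence is linear for the best learner and exponential for MDL under the worst code. For the shortest program in any universal language, it is quadratic up to a logarithm.

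Several questions remain: (1) closing the logarithmic gap between Theorems 3 and 4; (2) finding the best constant in Theorem 1, which lies between $1/4$ and $1/2$; (3) deciding whether the Bayesian mixture over all programs attains the linear rate; (4) identifying natural codes for which an efficiently trained network attains it.

## A Proof of Lemma 1

### A.1 Entropy facts

A density matrix is a positive semidefinite matrix of trace one. Its entropy is at most the logarithm of its rank, and at most the Shannon entropy of its diagonal. A measurement is a finite family of positive semidefinite matrices $M_o$ summing to the identity. Its outcome law under $\rho$ is $o\mapsto\mathrm{tr}(M_o\rho)$.

Write $D(\sigma\|\rho)=\mathrm{tr}\,\sigma(\log\sigma-\log\rho)$, and let $\|\cdot\|_1$ be the trace norm. We use three published facts about density matrices.

- **(F1)** $D$ is jointly convex [Lin74].
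- **(F2)** For every measurement, the Kullback–Leibler divergence between the outcome laws under $\sigma$ and $\rho$ is at most $D(\sigma\|\rho)$ [Lin75].
- **(F3)** For any $\rho^+,\rho^-$, some measurement has outcome laws $p^\pm$ with $\sum_o\sqrt{p^+_op^-_o}=\|\sqrt{\rho^+}\sqrt{\rho^-}\|_1$ [FC95].

For a finitely valued random variable $Y$ defined jointly with $X$, put
$$\rho_Y=\mathbb E[v_Xv_X^\top\mid Y],\qquad I(Y)=H(\rho)-\mathbb E\,H(\rho_Y)=\mathbb E\,D(\rho_Y\|\rho).$$
If $Y$ determines $X$, then $\rho_Y$ has rank one and $I(Y)=H(\rho)$. If $W,Y,Z$ are independent, then
$$I(W,Y,Z)-I(W,Y)=\mathbb E\,D(\rho_{W,Y,Z}\|\rho_{W,Y})\ge\mathbb E\,D(\rho_{W,Z}\|\rho_W)=I(W,Z)-I(W). \tag{6}$$
The inequality is (F1), applied to the average over $Y$ with $W$ and $Z$ fixed.

### A.2 From entropy to spans

Both sides of the lemma are continuous in $\delta$. We may therefore assume that $1-\delta=2^{-r/m}$ for integers $1\le r\le m$.

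Let $R_1,\dots,R_m$ be independent random sets, each containing every coordinate independently with probability $1-2^{-1/m}$. Set $X_k=1$ exactly when $k\in R_1\cup\dots\cup R_m$, and let $R=R_1\cup\dots\cup R_r$. Then $X$ is uniform, $R\sim\delta$, and $X\in\Omega_R$.

Let $a_i=I(R_1,\dots,R_i)$, so that $a_0=0$ and $a_m=H(\rho)$. Apply (6) with $W=(R_1,\dots,R_{i-1})$, $Y=R_i$ and $Z=R_{i+1}$. By symmetry $I(W,Z)=a_i$, so $a_{i+1}-a_i\ge a_i-a_{i-1}$. The sequence is convex, and hence $a_r\le\frac rmH(\rho)$.

Since $X\in\Omega_R$, we have $\mathrm{tr}(\Pi_R\,\rho_{R_1,\dots,R_r})=1$. Applying (F2) to the measurement $\{\Pi_R,\mathrm{Id}-\Pi_R\}$ gives
$$D(\rho_{R_1,\dots,R_r}\|\rho)\ge-\log\mathrm{tr}(\Pi_R\rho).$$
Taking expectations and using Jensen's inequality,
$$\mathbb E\,\mathrm{tr}(\Pi_R\rho)\ge2^{-a_r}\ge2^{-rH(\rho)/m}=(1-\delta)^{H(\rho)}.\qquad∎$$

## B Proofs of Theorems 1 and 2

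For statements about a code, let $\mathcal F=\{f:\ell(f)<\infty\}$, which we may assume is nonempty.

### B.1 The error under a prior

For a probability distribution $\mu$ on $\mathcal F$, define the unit vectors
$$v_x=\big(\sqrt{\mu(f)}\,f(x)\big)_{f\in\mathcal F}.$$
The matrix $\rho=\mathbb E\,v_Xv_X^\top$ has diagonal $\mu$ and rank at most $\dim\mathcal F$. The Shannon entropy of $\mu$ is at most the expected length under any code. Thus
$$H(\rho)\le\log\dim\mathcal F,\qquad H(\rho)\le\mathbb E_\mu\,\ell(f). \tag{7}$$

Let $r_R(\mu)$ be the minimum of $\mathbb E_\mu\,\mathrm{gen}(f,PE_Rf)$ over linear maps $P:\mathbb R^{\Omega_R}\to\mathbb R^\Omega$. For each $x$,
$$\mathbb E_\mu\Big(f(x)-\sum_{y\in\Omega_R}P_{xy}f(y)\Big)^2=\Big\|v_x-\sum_{y\in\Omega_R}P_{xy}v_y\Big\|^2.$$
Minimizing each row of $P$ gives $r_R(\mu)=\frac12(1-\mathrm{tr}(\Pi_R\rho))$. By Lemma 1,
$$\mathbb E_{R\sim\delta}\,r_R(\mu)\le\tfrac12\big(1-(1-\delta)^{H(\rho)}\big)\le\tfrac12H(\rho)\ln\tfrac1{1-\delta}. \tag{8}$$
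Since $r_\emptyset(\mu)=0$, dividing by $\delta$ and letting $\delta\to0$ yields
$$\sum_kr_{\{k\}}(\mu)\le\tfrac12H(\rho). \tag{9}$$

### B.2 From priors to a single linear model

**Lemma 3.** *Let $w_R\ge0$ for $R\subseteq[n]$, and let $b:\mathcal F\to\mathbb R$. Suppose that $\sum_Rw_Rr_R(\mu)\le\mathbb E_\mu b(f)$ for every $\mu$. Then for every $\varepsilon>0$ there is a positive definite $K$ whose interpolants (1) satisfy*
$$\sum_Rw_R\,\mathrm{gen}(f,\tilde f_{-R})\le b(f)+\varepsilon\qquad\text{for all }f\in\mathcal F.$$

*Proof.* For a tuple of linear maps $P=(P_R)$ and $g\in\mathbb R^\Omega$, let $e_P(g)=\sum_Rw_R\,\mathrm{gen}(g,P_RE_Rg)$. For $\kappa>0$ set
$$J_\kappa(\mu,P)=\mathbb E_\mu[e_P(f)-b(f)]+\kappa\sum_{z\in\Omega}e_P(\mathbf 1_z),\qquad G_\kappa(\mu)=\min_PJ_\kappa(\mu,P),$$
where $\mathbf 1_z$ is the indicator of $z$. With $K_\mu=\mathbb E_\mu ff^\top+\kappa\,\mathrm{Id}$, the part of $J_\kappa$ that depends on $P$ is
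$$2^{-n-1}\sum_Rw_R\,\mathrm{tr}\big[(\mathrm{Id}-P_RE_R)K_\mu(\mathrm{Id}-P_RE_R)^\top\big].$$
By the normal equations, it is minimized by $P_R(\mu)=K_\mu E_R^\top(E_RK_\mu E_R^\top)^{-1}$. This is the map in (1). It is continuous in $\mu$, and hence so is $G_\kappa$.

As $\kappa\downarrow0$, the value $G_\kappa(\mu)$ decreases to $\sum_Rw_Rr_R(\mu)-\mathbb E_\mu b\le0$. The compact sets $\{\mu:G_\kappa(\mu)\ge\varepsilon\}$ are thus nested and have empty intersection. Fix $\kappa$ for which this set is empty, and let $\mu_0$ maximize $G_\kappa$.

Given $f\in\mathcal F$, let $\nu$ be the point mass at $f$ and put $\mu_t=(1-t)\mu_0+t\nu$. Since $J_\kappa$ is affine in $\mu$, for $0<t\le1$ we have
$$G_\kappa(\mu_0)\ge G_\kappa(\mu_t)=J_\kappa(\mu_t,P(\mu_t))\ge(1-t)G_\kappa(\mu_0)+tJ_\kappa(\nu,P(\mu_t)).$$
It follows that $J_\kappa(\nu,P(\mu_t))\le G_\kappa(\mu_0)<\varepsilon$. Letting $t\to0$ gives $e_{P(\mu_0)}(f)\le b(f)+\varepsilon$. So $K=K_{\mu_0}$ works for every $f$. ∎

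Theorem 1(a) follows from (7), (9) and Lemma 3, with weight $1$ on singletons and $0$ elsewhere. Both upper bounds of Theorem 2 follow from (7), (8) and Lemma 3, with $w_R=\delta^{|R|}(1-\delta)^{n-|R|}$.

### B.3 Proof of Theorem 1(b)

Fix $\mu$ and $k$. Let $A^\pm$ be the matrices with rows indexed by $f\in\mathcal F$, columns indexed by $y\in\{\pm1\}^{n-1}$, and entries $2^{-(n-1)/2}\sqrt{\mu(f)}\,f_k^\pm(y)$. Then $\rho^\pm=A^\pm(A^\pm)^\top$ is the value of $\rho_{X_k}$ when $X_k=\pm1$. Duality between the operator and trace norms gives
$$F_k:=\max_{\|T\|\le1}\mathbb E_\mu\langle f_k^-,Tf_k^+\rangle=\|(A^+)^\top A^-\|_1=\|\sqrt{\rho^+}\sqrt{\rho^-}\|_1 .$$
The last equality holds because the nonzero squared singular values of both matrices are the nonzero eigenvalues of $\rho^+\rho^-$.

Take the measurement in (F3). By (F2), $I(X_k)$ is at least the mutual information between $X_k$ and the outcome. The binary entropy satisfies $h_2(u)\le2\sqrt{u(1-u)}$, so
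$$I(X_k)\ge1-\sum_o\frac{p_o^++p_o^-}2\,h_2\Big(\frac{p_o^+}{p_o^++p_o^-}\Big)\ge1-\sum_o\sqrt{p_o^+p_o^-}=1-F_k .$$
Repeated use of (6), with $W$ constant, gives $\sum_kI(X_k)\le I(X)=H(\rho)$. Together with (7), this shows that for every $\mu$,
$$\min_{\|T_1\|,\dots,\|T_n\|\le1}\ \mathbb E_\mu\Big[\sum_k\big(1-\langle f_k^-,T_kf_k^+\rangle\big)-\ell(f)\Big]\le0.$$

The expectation is affine in $\mu$ and in $(T_k)$, and both range over compact convex sets. By the minimax theorem, one choice of $(T_k)$ makes the bracket nonpositive for every $f\in\mathcal F$. Finally, $\|f_k^-\|=1$ and $\|T_kf_k^+\|\le1$, so
$$\tfrac14\|f_k^--T_kf_k^+\|^2\le\tfrac12\big(1-\langle f_k^-,T_kf_k^+\rangle\big).$$
Summing over $k$ proves (2). ∎

### B.4 The lower bounds

For Theorem 1, give length $m$ to each $\chi_S$ with $S\subseteq[m]$. For $k\le m$, the parities $\chi_S$ and $\chi_{S\triangle\{k\}}$ agree on $\Omega_k$ and are opposite elsewhere. Any common prediction has errors on these two targets that sum to at least $1/2$. The average of $\mathrm{Gen}(\chi_S)$ is therefore at least $m/4$.

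For Theorem 2, we use the tribes construction of [BL85]. Choose $t=m2^m$ disjoint blocks of $m$ coordinates. Put $x$ in cell $i$ if block $i$ is the first block on which $x$ is identically $-1$, and in cell $0$ if there is no such block. Cell $0$ has mass $(1-2^{-m})^t\le e^{-m}$. Let $\mathcal F$ consist of the Boolean functions that are constant on each cell, so $\dim\mathcal F=t+1$.

With probability $1-(1-\delta)^m$, the set $R$ meets block $i$, and then cell $i$ is disjoint from $\Omega_R$. For a uniformly random $f\in\mathcal F$, the value on that cell is a uniform sign independent of the data. The expected squared error there is at least $1$. Summing over the cells $i\ge1$, weighted by their masses, gives the stated bound. ∎

## C Proof of Theorem 3

We construct a procedure that prints few functions, yet finds a common replacement whenever programs of length $j$ cause a large total error. Universality then makes the replacements shorter than $j$.

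**The procedure.** Its inputs are $n$ and integers $1\le d\le j$. Let $\tau=2^{d+1}(j+1)$. Run all programs of length $j$ on input $n$ in parallel, and let $\mathcal H\subseteq\mathcal B_n$ be the set of outputs found so far. Every pair $(k,h)\in[n]\times\mathcal B_n$ starts unmarked.

Whenever $\mathcal H$ grows, search for $g\in\mathcal B_n$, $A\subseteq[n]$ and $(h_k)_{k\in A}$ in $\mathcal H$ such that

1. each pair $(k,h_k)$, $k\in A$, is unmarked;
2. $g=h_k$ on $\Omega_k$ for each $k\in A$;
3. $\sum_{k\in A}\mathrm{gen}(g,h_k)>\tau$.

If a choice exists, take the first in a fixed computable order, print $g$, and mark the pairs $(k,h_k)$. Repeat until no choice remains, and then resume running the programs. Each search is finite and each print marks a new pair, so this loop terminates.

**There are fewer than $2^{j-d}$ prints.** Suppose otherwise. Form an indexed family from the first $2^{j-d}$ prints and, with separate indices, the members of $\mathcal H$. It has at most $2^{j+1}$ indices.

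For each $k$, pair every one of these prints that used coordinate $k$ with its $h_k$. The pairs are disjoint, because each $(k,h)$ is marked at most once. Condition 3 and Lemma 2 give
$$2^{j-d}\tau<2^{j+1}(j+1).$$
The two sides are equal by the choice of $\tau$, a contradiction.

**Printed functions have shorter programs.** Define a language $V$ as follows. A program consists of a self-delimiting encoding of $d$, of length at most $2\log d+1$, followed by a string $u$. On input $n$, it sets $j=|u|+d$, runs the procedure, and returns the print whose index is $u$ in binary, counting from zero.

This one language covers all $n$, $j$ and $d$. Hence every printed $g$ satisfies
$$C(g)\le j-d+2\log d+1+c_V.$$
Fix $d$ with $d>2\log d+1+c_V$. It depends only on the universal language, and now every printed $g$ has $C(g)<j$.

**Bounding the error.** Let $j\ge d$, fix $f$, and let $A=\{k:C(\tilde f_{-k})=j\}$. Every $\tilde f_{-k}$ with $k\in A$ eventually enters $\mathcal H$. None of the pairs $(k,\tilde f_{-k})$ with $k\in A$ is ever marked. Indeed, the function printed at that moment would agree with $f$ on $\Omega_k$ and have complexity below $j$, contradicting the minimality of $\tilde f_{-k}$.

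Consider the end of the loop that follows the last growth of $\mathcal H$. The choice $g=f$, $h_k=\tilde f_{-k}$ for $k\in A$ satisfies conditions 1 and 2, so it must violate condition 3. This is (5) with $c=2^{d+1}$.

For $j<d$, at most $2^j$ functions have complexity $j$. By (4), each contributes at most $1$, so (5) holds in this case too. Finally, $C(\tilde f_{-k})\le C(f)$ for every $k$, and summing (5) over $j\le C(f)$ completes the proof. ∎

## D Proof of Theorem 4

We hide a string $y$ in a few values of a parity, so that different halves reveal prefixes of different lengths. For each length, a small family of incorrect functions explains all the corresponding halves. A counting argument shows that accurate functions of the same complexity explain few of them.

**Parameters.** Let $a\ge1$ be an integer to be fixed, and let $m$ be large in terms of $a$ and $\eta$. Set
$$b=2^m,\qquad J=m2^m,\qquad M=Jb,\qquad n=M+J,\qquad s=2^ab-1 .$$
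The value of $n$ determines $m$, and $s,J=o(n)$. The coordinates in $[M]$ are called main coordinates, and the last $J$ are address coordinates. Let $Q=\binom Ms$ and $q=\lceil\log Q\rceil$.

The *level* of a set $B\subseteq[M]$ of size $s+1$ is the number $\lambda(B)\in[J]$ congruent to $\sum_{k\in B}k$ modulo $J$. For each $s$-set $S\subseteq[M]$ and each $j\in[J]$,
$$|\{k\in[M]\setminus S:\lambda(S\cup\{k\})=j\}|\le b. \tag{10}$$
By double counting, each level contains at most $Qb/(s+1)\le2^{q-a}$ sets.

**The targets.** For an $s$-set $S$ and $i\in[J]$, define a point $z_i(S)\in\Omega$ as follows.

- A main coordinate $k$ equals $+1$ exactly when $k\notin S$ and $\lambda(S\cup\{k\})\ge i$.
- The only address coordinate equal to $+1$ is $M+i$.

These $J$ points are distinct. For $y\in\{0,1\}^J$, let $f_{S,y}$ be $\chi_S$ with its value negated at the points $z_i(S)$ for which $y_i=1$. Specifying $a$, $S$ and $y$ gives
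$$C(f_{S,y})\le s\lceil\log M\rceil+J+O_a(1)=O_a(m2^m)=O_a\big(\sqrt{n\log n}\big). \tag{11}$$

Let $k\in[M]\setminus S$ and $j=\lambda(S\cup\{k\})$. Then $z_i(S)\in\Omega_k$ exactly when $i\le j$. So, given $S$ and $k$, the restriction $f_{S,y}|_{\Omega_k}$ and the prefix $y_{\le j}$ determine each other.

**Short incorrect interpolants.** For $B$ of level $j$ and $u\in\{0,1\}^j$, let $h_{B,u}$ be $\chi_B$ with its value negated on the set
$$\{z_i(B\setminus\{k'\}):k'\in B,\ i\le j,\ u_i=1\}.$$
Suppose $B=S\cup\{k\}$. If $k'\ne k$, then $k\in B\setminus\{k'\}$, so $z_i(B\setminus\{k'\})\notin\Omega_k$. Also $\chi_B=\chi_S$ on $\Omega_k$. It follows that
$$h_{B,y_{\le j}}=f_{S,y}\quad\text{on }\Omega_k. \tag{12}$$

Describe $h_{B,u}$ by a self-delimiting encoding of $a$, then the index of $B$ within its level using exactly $q-a$ bits, and then $u$. A decoder computes $q$ from $n$ and $a$, and recovers $j$ as the length of the remaining string. This defines one language $V$ for all $a$, so
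$$C(h_{B,u})\le t_j:=q-a+j+2\log a+1+c_V. \tag{13}$$
The number of functions of complexity at most $t_j$ is less than
$$2^{t_j+1}\le\gamma\,Q2^j,\qquad\text{where }\gamma=a^22^{c_V+3-a}. \tag{14}$$
Fix $a$ so that $\gamma\le\eta/2$.

**Few halves have a short accurate interpolant.** Consider triples $(S,k,u)$ with $k\in[M]\setminus S$ and $u\in\{0,1\}^j$, where $j=\lambda(S\cup\{k\})$. Call such a triple *good* if some $g\in\mathcal B_n$ satisfies
$$C(g)\le t_j,\qquad \mathbb P(g\ne\chi_S)<\tfrac14,\qquad g=f_{S,y}\text{ on }\Omega_k\text{ whenever }y_{\le j}=u.$$

Distinct parities disagree on half of the cube, so $g$ determines $S$. Given $S$ and $j$, there are at most $b$ choices of $k$ by (10). Then $g$, $S$ and $k$ determine $u$. By (14), level $j$ has at most $b\gamma Q2^j$ good triples.

Choose $S$ and $y$ uniformly and independently. A given triple of level $j$ occurs as $(S,k,y_{\le j})$ with probability $1/(Q2^j)$. The expected number of coordinates $k$ giving a good triple is therefore at most $Jb\gamma=\gamma M$. Fix $S$ and $y$ with at most $\gamma M$ such coordinates, and let $f=f_{S,y}$.

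**The error.** Take any $k\in[M]\setminus S$ whose triple is not good, and let $j$ be its level. By (12) and (13), every shortest interpolant satisfies $C(\tilde f_{-k})\le t_j$. Since the triple is not good, $\mathbb P(\tilde f_{-k}\ne\chi_S)\ge1/4$. As $f$ differs from $\chi_S$ in at most $J$ points,
$$\mathrm{gen}(f,\tilde f_{-k})\ge2\big(\tfrac14-J2^{-n}\big)\ge\tfrac14 .$$
For large $m$, there are at least $(1-\gamma)M-s\ge(1-\eta)n$ such coordinates. Together with (11), this proves the first assertion.

In particular $\mathrm{Gen}(f)\ge(1-\eta)n/4$, so Theorem 3 forces $C(f)\to\infty$. Since $t^2/\log t$ is increasing for $t\ge2$, (11) gives $C(f)^2/\log C(f)=O(n)$. This proves the last assertion. ∎
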